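# Optimal Almost Sure Error Bounds for Average Consensus Filtering of Boolean Control Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how accurately a connected sensor network, communicating once per time step, can track the average of its local posteriors for a disturbed Boolean control network (BCN) with conditionally independent sensors. Yang and Huang stated an almost sure ultimate error bound that vanishes for identical sensors. We show that no protocol can meet that bound in general, and we replace it by the optimal one. For a primitive closed loop satisfying a Kaijser-type merging condition, the smallest almost sure ultimate error over all protocols is a deterministic constant. It is given by a variational formula and is attained by relaying posteriors. Without any ergodicity assumption, we also determine for every graph the best constant in an error bound proportional to the innovation size. A linear relaying protocol, found by semidefinite programming, is within a factor $\sqrt{\pi/2}$ of that constant. Finally, for a primitive closed loop and positive observation matrices, a filter that broadcasts only two vectors per step is within a factor 14 of the optimal total variation error at every node.

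## 1 Introduction

Boolean networks were introduced by Kauffman [1] to model gene regulation, and BCNs add control inputs to them. The semi-tensor product [2] writes their dynamics in matrix form. A disturbed BCN under state feedback, observed by noisy sensors, then becomes a finite hidden Markov model.

When there is no fusion center, each sensor can compute its own posterior, and the network can try to track the average of these posteriors. Yang and Huang [3] proposed a constant-gain consensus filter for this task, by a route close to that of Ghasemi, Dey and Baras [4]. Their main result [3, Theorem 5] asserts that the vector $\varepsilon_k$ of node errors satisfies

$$
\limsup_{k\to\infty}\|\varepsilon_k\|_2\le c_1=\frac{\sqrt{(1+d_{\max})^2-2\lambda_2}}{|\lambda_{\max}(\Lambda)|}\,\|\bar e-\bar e_{\rm avg}\|_2\quad\text{a.s.}\tag{1}
$$

The fraction depends only on the graph. The last factor measures sensor heterogeneity and is zero for identical sensors. However, identical sensors still receive different observations, and those of distant sensors arrive late. For this reason (1) is false, and Example 1 shows that changing the algorithm cannot repair it. The natural question is which constant can stand on its right-hand side.

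Several lines of work bear on this question. Dynamic average consensus gives error bounds for particular linear algorithms, including accelerated ones [5, 6, 7]. Kayaalp et al. [8] bound the expected divergence between a diffusion filter and the centralized filter. Sayin, Kozat and Başar [9] find the mean-square optimum for a static Gaussian state under graph delays, and attain it on trees with short messages. Chen, Valiant and Valiant [10] study static worst-case mean estimation from subsets of the data. They use Nesterov's rounding [11] to approximate the best *semilinear* estimator by a semidefinite program. To our knowledge, the best almost sure tracking error over all protocols has not been determined.

The contributions are as follows. Throughout, the graph is connected and the sensors are conditionally independent.

1. For a primitive closed loop with a merging word, we determine the smallest constant that can replace $c_1$ in (1). The comparison class contains all nonlinear, time-varying and randomized protocols, with messages of any size (Theorem 1).
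2. For every BCN we obtain the bound $\eta\,C$ at all times, where $\eta$ is the innovation size and $C$ depends only on graph distances. On no graph can $C$ be lowered. A linear protocol loses at most a factor $\sqrt{\pi/2}$ in this constant (Theorem 2).
3. The protocols above relay up to one vector per sensor at each step. We also give two filters that stay within the budget of [3], which is two vectors per broadcast. The first has an explicit bound in terms of the algebraic connectivity (Theorem 3). For a primitive closed loop and positive observation matrices, the second is within a factor 14 of the optimal total variation error at every node (Theorem 4). The filter of [3] can exceed the optimum by an arbitrarily large factor (Proposition 1).

**Notations.** $\delta_N^l$ is the $l$th unit vector of $\mathbb R^N$, and $\mathbf 1$ is the all-ones vector. For $z\in\mathbb R^N$ put $\|z\|_{\rm TV}=\max_{f\in[0,1]^N}|\langle f,z\rangle|$. If the entries of $z$ sum to zero, this is the maximum of $\langle f,z\rangle$ over $f\in\{0,1\}^N$. For node weights $\alpha_s\ge0$ put $\|z\|_\alpha^2=\sum_s\alpha_sz_s^2$. The subscript $\mathbf 1$ stands for unit weights, which give the Euclidean norm in (1). The subscript $\{s\}$ stands for weight one at node $s$ and zero elsewhere.

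## 2 Preliminaries

Let $\mathcal G$ be a connected undirected graph on $\mathcal N=\{1,\dots,r\}$, $r\ge2$, with neighbor sets $\mathcal N_s$ and hop distance $d$. Its weighted adjacency matrix is $A$, its degree matrix is $D$, and its largest weighted degree is $d_{\max}$. The Laplacian $L=D-A$ has eigenvalues $0<\lambda_2\le\dots\le\lambda_r$ on $\mathbf 1^\perp$. Put $J=\mathbf 1\mathbf 1^\top/r$, and define the delays

$$
\tau_{sj}=\max\{d(s,j)-1,0\},\qquad T=\max_{s,j}\tau_{sj}.
$$

A nonnegative matrix is *subrectangular* if the positions of its nonzero entries form a nonempty product set. For nonzero nonnegative vectors with the same support, the Hilbert distance is $d_H(p,p')=\log\max_{i,j}(p_ip'_j)/(p_jp'_i)$, with $i,j$ in the support.

**Lemma 1** ([12, 13]). A nonnegative matrix does not increase $d_H$, provided the images are nonzero. For a subrectangular matrix $B$ there is $\Delta<\infty$ such that $d_H(Bp,Bp')\le\Delta$ for all $p,p'\ge0$ with nonzero images, and $B$ contracts $d_H$ by the factor $\tanh(\Delta/4)$. Probability vectors with the same support satisfy $\|p-p'\|_{\rm TV}\le\tanh(d_H(p,p')/4)$.

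**Definition 1.** Let $\mathcal A$ be a finite nonempty set of arrays $v=(v_{j,t})$, indexed by $j\in\mathcal N$ and ages $0\le t<T$. The part *seen by node $s$* is $v_{[s]}=(v_{j,t}:t\ge\tau_{sj})$. For $\varphi:\mathcal A\to\mathbb R$ define

$$
\operatorname{Val}_\alpha(\mathcal A,\varphi)=\min_{g_1,\dots,g_r}\ \max_{v\in\mathcal A}\ \big\|\big(g_s(v_{[s]})-\varphi(v)\big)_{s\in\mathcal N}\big\|_\alpha ,
$$

where the $g_s$ are arbitrary real functions. If $T=0$, the value is zero.

**Lemma 2.** The value is positively homogeneous in $\varphi$ and is unchanged by adding a constant to $\varphi$. Replacing $\varphi$ by $\varphi'$ changes it by at most $\|\mathbf 1\|_\alpha\max|\varphi-\varphi'|$. Moreover,

$$
\operatorname{Val}_\alpha(\mathcal A,\varphi)^2=\max_{\mu}\sum_s\alpha_s\,\mathbb E_\mu\operatorname{Var}_\mu(\varphi\mid v_{[s]}),\tag{2}
$$

where $\mu$ ranges over the probability distributions on $\mathcal A$.

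*Proof.* The first statements follow from the definition and the triangle inequality. The squared value is $\min_g\max_\mu\mathbb E_\mu\sum_s\alpha_s(g_s-\varphi)^2$, and we may restrict each $g_s$ to $[\min\varphi,\max\varphi]$. The objective is convex in $g$ and linear in $\mu$, so the minimax theorem applies. For fixed $\mu$, the best $g_s$ is the conditional mean. ∎

We also use Lévy's conditional Borel–Cantelli lemma in the following form. If events $E_i\in\mathcal F_{i+1}$ satisfy $\mathbb P(E_i\mid\mathcal F_i)\ge p>0$ along a filtration, then almost surely infinitely many of them occur.

## 3 Problem Formulation

We use the model of [3]. Under the feedback $u(k)=Kx(k)$, the state $x(k)\in\{\delta_N^1,\dots,\delta_N^N\}$, $N=2^n$, is a Markov chain. Its column-stochastic transition matrix is $Q$ (written $FK\Phi_n$ in [3]), and its initial law is $\pi_0$. Sensor $s$ observes a symbol $y^s(k)$ from a finite alphabet at each time $k\ge1$. The nodes know the model and the graph.

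**Assumption 1.** Given the state path, all observations are independent, and $y^s(k)=y$ has probability $H^s_{y,i}$ when $x(k)=\delta_N^i$.

For a joint symbol $y=(y^1,\dots,y^r)$ put

$$
M^s(y)=\operatorname{diag}_i\big(H^s_{y^s,i}\big)\,Q,\qquad M(y)=\operatorname{diag}_i\Big(\prod_sH^s_{y^s,i}\Big)\,Q .
$$

For a word $w=w_1\cdots w_t$ put $M(w)=M(w_t)\cdots M(w_1)$, and likewise for $M^s$. Then $M(w)\le M^s(w)$ entrywise. Let $B^s_wp=M^s(w)p/\|M^s(w)p\|_1$ be the Bayes update, which depends only on the symbols of sensor $s$. The local posteriors [3, Theorem 2] and the target are

$$
e_0^s=\pi_0,\qquad e_k^s=B^s_{y(k)}e^s_{k-1},\qquad\theta_k^*=\frac1r\sum_se_k^s .
$$

The innovations are $\nu_k^s=e_k^s-Qe^s_{k-1}$ for $k\ge1$, and $\nu_k^s=0$ for $k\le0$. Thus

$$
e_k^s=Q^k\pi_0+\sum_{t\ge0}Q^t\nu^s_{k-t}.\tag{3}
$$

The *innovation size* is $\eta=\sup\|B^s_yp-Qp\|_{\rm TV}\le1$. The supremum is over sensors, symbols and probability vectors for which the update is defined. Since $Q^\top$ maps $[0,1]^N$ into itself,

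$$
|\langle f,Q^t\nu_k^s\rangle|\le\eta\qquad\text{for all }f\in[0,1]^N.\tag{4}
$$

If all ratios $H^s_{y,i}/H^s_{y,i'}$ are at most $e^\ell$, Lemma 1 gives $\eta\le\tanh(\ell/4)$.

**Definition 2.** In a *protocol*, each node at time $k$ reads its observation, sends messages to its neighbors, and outputs an estimate $\hat\theta_k^s$ after receiving theirs. Messages and outputs are arbitrary measurable functions of the data available to the node and of a random seed independent of the system.

By induction on $k$, the output $\hat\theta^s_k$ depends only on the seed and on the symbols $y^j(t)$ with $t\le k-\tau_{sj}$. Conversely, relaying posteriors delivers $e^j_t$ to node $s$ at time $t+\tau_{sj}$.

Fix $f\in[0,1]^N$ and define

$$
\varepsilon_k=\big(\langle f,\hat\theta_k^s-\theta^*_k\rangle\big)_{s\in\mathcal N}.
$$

The error in (1) is the case $f=\delta_N^l$. For fixed $f$ a node need only output the number $\langle f,\hat\theta^s_k\rangle$, and the $N$ coordinates can be treated in parallel. The problem is to minimize the almost sure value of $\limsup_k\|\varepsilon_k\|_\alpha$.

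## 4 Main Results

### 4.1 The Optimal Almost Sure Error Bound

Call a word $u$ *merging* if $M(u),M^1(u),\dots,M^r(u)$ are all subrectangular. This is Kaijser's condition [14], imposed on the joint filter and on the local ones.

**Assumption 2.** $Q$ is primitive and a merging word exists.

**Remark 1.** Let $Q$ be primitive. If every $H^s$ is entrywise positive, then every sufficiently long word is merging. This covers outputs corrupted by independent bit flips. Assumption 2 also holds if each sensor has a symbol that exactly one state can emit, as in the simulation model of [3]. Indeed, take a possible word in which every sensor emits its special symbol at some time. All $r+1$ products are then nonnegative matrices of rank one.

Let $\pi$ be the stationary law, which is positive. For a word $w$ with $M(w)\ne0$, let $\mathcal A(w)$ be the set of words $v$ of length $T$ with $M(wv)\ne0$. We regard $v$ as an array whose last letter has age $0$. Put

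$$
V(w)=\operatorname{Val}_\alpha\Big(\mathcal A(w),\ v\mapsto\frac1r\sum_j\langle f,B^j_{wv}\pi\rangle\Big).
$$

Fix the length $n_1$ of some merging word. Let $\mathcal W_m$ consist of the words $w$ with $M(w)\ne0$ that contain $m$ non-overlapping merging subwords of length $n_1$. These sets decrease with $m$, and primitivity makes them nonempty. Define

$$
R_\alpha(f)=\lim_{m\to\infty}\ \sup_{w\in\mathcal W_m}V(w).\tag{5}
$$

**Theorem 1.** Suppose Assumptions 1 and 2 hold.

1. Every protocol satisfies $\limsup_k\|\varepsilon_k\|_\alpha\ge R_\alpha(f)$ almost surely.
2. There is a deterministic protocol, relaying only local posteriors, for which $\limsup_k\|\varepsilon_k\|_\alpha=R_\alpha(f)$ almost surely.
3. If every $H^j$ is entrywise positive, then the limits

$$
\omega_j(t,f)=\lim_{i\to\infty}\ \max_{|w|=i,\ |v|=|v'|=t}\langle f,B^j_{wv}\pi-B^j_{wv'}\pi\rangle
$$

exist and are nondecreasing in $t$, and

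$$
R_{\{s\}}(f)=\frac1{2r}\sum_j\omega_j(\tau_{sj},f).\tag{6}
$$

*Proof.* See Appendix A. ∎

The constant in (1) is a graph factor times a sensor factor. We next find the best bound of this shape with $\eta$ as the sensor factor. Let $c\in\mathbb R^{rT}$ have all entries equal to $1/r$, and put

$$
C_\alpha=\operatorname{Val}_\alpha\big(\{-1,1\}^{rT},\ \sigma\mapsto\langle c,\sigma\rangle\big),
$$

$$
\Theta_\alpha^2=\min\Big\{\operatorname{tr}Z:\ Z\text{ diagonal},\ Z\succeq\sum_s\alpha_s(c-h_s)(c-h_s)^\top\Big\}.\tag{7}
$$

The minimum is also over vectors $h_s$ that vanish on the entries not seen by $s$. By a Schur complement, (7) is a semidefinite program of size polynomial in $r$. For given $\alpha$, both constants depend only on graph distances.

For $0<\eta\le1/2$, let $\mathfrak B_\eta$ be the one-variable network

$$
X(k+1)=X(k)\oplus W(k),\qquad Y^s(k)=X(k)\oplus V^s(k).
$$

The noises are independent, with $\mathbb P(W(k)=1)=\eta^2$ and $\mathbb P(V^s(k)=1)=1/(1+e^\ell)$, where $\tanh(\ell/4)=\eta$. Its sensors are identical. Its innovation size is $\eta$, attained when the predicted log-odds are $\pm\ell/2$. For this model we always take $f=\delta_2^1$.

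**Theorem 2.** Suppose Assumption 1 holds.

1. For every BCN there is a protocol, relaying only local posteriors, such that almost surely $\|\varepsilon_k\|_\alpha\le\eta\,C_\alpha$ for all $k$.
2. The constant $C_\alpha$ is best possible on every graph. For $\mathfrak B_\eta$, every protocol satisfies $\limsup_k\|\varepsilon_k\|_\alpha\ge\eta\,C_\alpha-O(\eta^2)$ almost surely as $\eta\to0$. The implied constant depends only on $\mathcal G$ and $\alpha$.
3. A linear relaying protocol achieves $\|\varepsilon_k\|_\alpha\le\eta\,\Theta_\alpha$ for all $k$, and

$$
\sqrt{2/\pi}\;\Theta_\alpha\le C_\alpha\le\Theta_\alpha .
$$

4. For a single node, $C_{\{s\}}=\frac1r\sum_j\tau_{sj}$.

*Proof.* See Appendix B. ∎

For comparison, the filter of [3] is, in each coordinate,

$$
\hat\theta_k=(I+\rho\Lambda)\hat\theta_{k-1}+\rho(I+A)e_k,\qquad\Lambda=-(I+D+L),\qquad0<\rho<\frac2{1+3d_{\max}} .\tag{8}
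$$

**Proposition 1.** Suppose $\mathcal G$ is not the complete graph with unit weights, and fix $\rho$. There is $c_0>0$ such that, for all sufficiently small $\eta$, the filter (8) on $\mathfrak B_\eta$ satisfies $\limsup_k\|\varepsilon_k\|_2\ge c_0$ almost surely.

*Proof.* See Appendix C. ∎

The optimal error on $\mathfrak B_\eta$ is $O(\eta)$ by Theorem 2, so (8) is not within any constant factor of it.

### 4.2 Consensus Filters with Short Messages and State Estimate

The filter (8) broadcasts two $N$-vectors per step. Our first filter broadcasts one. It applies the classical second-order acceleration [15], also used in dynamic consensus [6, 7], to innovations propagated by $Q$. Put

$$
\kappa=\frac{\lambda_2}{\lambda_r},\qquad \mathsf W=I-\frac{2L}{\lambda_2+\lambda_r},\qquad\beta=\Big(\frac{1-\sqrt\kappa}{1+\sqrt\kappa}\Big)^2 .
$$

Start from $\hat\theta_0^s=\phi_0^s=\pi_0$ and update

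$$
\hat\theta_k^s=\sum_j\mathsf W_{sj}\big[\nu_k^j+(1+\beta)Q\hat\theta^j_{k-1}\big]-\beta Q\phi^s_{k-1},\qquad\phi_k^s=Q\hat\theta^s_{k-1}+\nu_k^s .\tag{9}
$$

Node $j$ broadcasts the vector in brackets.

**Theorem 3.** Under Assumption 1, the filter (9) satisfies, almost surely and for all $k$,

$$
\|\varepsilon_k\|_2\le\eta\sqrt r\,\Big(\frac1{\sqrt\kappa\,(1+\kappa)}-\frac12\Big).
$$

On all sufficiently long unweighted paths, the right-hand side is at most $4.5\,\eta\,C_{\mathbf 1}$.

*Proof.* See Appendix D. ∎

The second filter is compared with the optimum for the given BCN and graph. Let $Q$ be primitive and all $H^j$ positive, and put $\bar R_s=\sup_{f\in[0,1]^N}R_{\{s\}}(f)$. Choose offline a node $o$ that minimizes $\bar R_o$, and a shortest-path spanning tree $\mathcal T$ rooted at $o$. Rooting such a tree at a median is a device from network design [16].

Let $n_s$ be the degree of $s$ in $\mathcal T$, and let $t_{sj}=d_{\mathcal T}(s,j)-1$ for $j\ne s$. Put $\tilde e^s_k=e_k^s-Q^k\pi_0$. With $\tilde e$, $b$ and $U$ equal to zero for $k\le0$, update

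$$
\begin{aligned}
b_k^s&=\tilde e_k^s+QU^s_{k-1},\\
U_k^s&=\sum_{j:\,d_{\mathcal T}(s,j)=1}b_k^j-(n_s-1)Qb^s_{k-1}-Q\tilde e^s_{k-1},\\
\hat\theta^s_k&=Q^k\pi_0+\frac1r\Big[\tilde e_k^s+U_k^s+\sum_{j\in\mathcal N_s}\big(\tilde e_k^j-Q^{t_{sj}}\tilde e^j_{k-t_{sj}}\big)\Big].
\end{aligned}\tag{10}
$$

Node $s$ broadcasts $e_k^s$ and $b_k^s$. The root has no special role at run time.

**Theorem 4.** Suppose Assumption 1 holds, $Q$ is primitive, and every $H^j$ is entrywise positive. At each node $s$, every protocol satisfies $\limsup_k\|\hat\theta_k^s-\theta^*_k\|_{\rm TV}\ge\bar R_s$ almost surely. The filter (10) satisfies

$$
\limsup_{k\to\infty}\|\hat\theta_k^s-\theta_k^*\|_{\rm TV}\le14\,\bar R_s\qquad\text{for all }s\in\mathcal N .
$$

If $\mathcal G$ is a tree, 14 can be replaced by 2.

*Proof.* See Appendix E. ∎

**Remark 2.** The state decision in [3, Theorem 6] relies on (1), and it can be based on the bounds above instead. Suppose $|\hat\theta^s_k(l)-\theta_k^*(l)|\le a$ for all $l$. Then every maximizer of $\theta^*_k$ lies in $\{l:\hat\theta_k^s(l)\ge\max_{l'}\hat\theta^s_k(l')-2a\}$. Theorem 2 provides $a=\frac\eta r\sum_j\tau_{sj}$ from the first step onward.

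## 5 Examples

**Example 1 (failure of (1)).** Take the unweighted path $1-2-3$ and $N=2$. Let all entries of $Q$ be $1/2$, and let each sensor report the state with error probability $1/4$. The assumptions of [3] hold for any $0<\rho<2/7$. Every $\bar e^s$ equals $1/2$ in each coordinate, so $c_1=0$.

Here $e_k^3(1)$ is $1/4$ or $3/4$, according to $y^3(k)$. Hence $\omega_3(1,\delta_2^1)=1/2$, and (6) gives $R_{\{1\}}(\delta_2^1)=1/12$. Every protocol therefore has $\limsup_k\|\varepsilon_k\|_2\ge1/12$ almost surely.

**Example 2 (stars).** Take a star with center $0$ and an even number $m$ of leaves, so that $r=m+1$ and $T=1$. Let $S$ be the sum of the leaf signs. The center sees everything. If leaf $s$ outputs $(\sigma_0+\frac m2\sigma_s)/r$, the total squared error is

$$
r^{-2}\sum_s\big(S-\tfrac m2\sigma_s\big)^2=\frac{m^3}{4r^2}.
$$

For the lower bound, let $\mu$ give the leaves a common uniform sign with probability $1/2$, and a uniform balanced pattern otherwise. Fix $\sigma_0=1$. Then $\mathbb ES^2=m^2/2$ and $\mathbb E[S\mid\sigma_s]=\frac m2\sigma_s$, so (2) gives the same value. Thus $C_{\mathbf 1}=m^{3/2}/(2r)$.

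**Example 3 (expanders).** On unweighted expanders of bounded degree, Theorems 2 and 3 give $C_{\mathbf 1}=O(\sqrt r)$, whereas every $C_{\{s\}}$ is of order at least $\log r$. So the Euclidean optimum cannot be obtained by adding the squares of the single-node optima.

## 6 Conclusion

The heterogeneity bound of [3] does not hold. Under Assumptions 1 and 2, the best possible replacement is (5). Under Assumption 1 alone, the best bound proportional to the innovation size is $\eta C_\alpha$.

Three limitations remain. Assumption 2 is stronger than the geometric ergodicity assumed in [3]. The exactly optimal protocols relay up to $r$ vectors per step and may need convex programs of exponential size. The factor 14 is not claimed to be sharp, and we do not know whether short messages come within a universal factor of the Euclidean optimum on every graph.

## Appendix A. Proof of Theorem 1

For $k\ge T$, fix a possible history up to time $k-T$. Let $V_k$ be the value in Definition 1 for the set of its possible continuations of length $T$, with $\varphi=\langle f,\theta_k^*\rangle$. It depends only on the joint and local posteriors at time $k-T$.

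*Forgetting.* We use the Hilbert metric as in [17]. There are finitely many merging words of length $n_1$. By Lemma 1, there are therefore $K_0<\infty$ and $0<\chi<1$ with

$$
\|B^j_{wv}p-B^j_{wv}p'\|_{\rm TV}\le K_0\chi^{m}\tag{11}
$$

for all $w\in\mathcal W_m$, all words $v$, and all $p,p'$ for which both updates are defined. Indeed, the first merging subword makes $d_H$ bounded, each further one contracts it, and the other letters do not increase it.

A nonzero product of nonnegative matrices with a subrectangular factor is subrectangular. So for $w\in\mathcal W_m$, $m\ge1$, all nonzero vectors $M(w)p$ with $p\ge0$ have the same support. Hence, if the history up to time $k-T$ ends with $w$, its possible continuations are exactly $\mathcal A(w)$. Lemma 2 and (11) then give

$$
|V_k-V(w)|\le\epsilon_m:=\|\mathbf 1\|_\alpha K_0\chi^m .\tag{12}
$$

*Part 1.* Fix a protocol, $m\ge1$ and $w\in\mathcal W_m$. Choose $i$ with $M(w)\delta_N^i\ne0$. By the common-support property,

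$$
p_1=\min_{v\in\mathcal A(w)}\|M(wv)\delta_N^i\|_1>0 .
$$

Choose $n_0$ such that $Q^{n_0}$ is positive, and let $p_0$ be its smallest entry. Let $\mathcal F_t$ be generated by the seed and by all states and observations up to time $t$.

Given $\mathcal F_{t-n_0}$, the event $x(t)=\delta_N^i$ has probability at least $p_0$. Condition on $\mathcal F_t$ within this event, and put $k=t+|w|+T$. If the next observations are $wv$, the output of node $s$ at time $k$ is a function of $v_{[s]}$ alone. By Definition 1 and (12), some $v\in\mathcal A(w)$ makes $\|\varepsilon_k\|_\alpha\ge V(w)-\epsilon_m$. The first such $v$ in a fixed order is $\mathcal F_t$-measurable, and $wv$ is observed with conditional probability at least $p_1$.

Apply Lévy's lemma to consecutive blocks of length $n_0+|w|+T$. It gives $\limsup_k\|\varepsilon_k\|_\alpha\ge V(w)-\epsilon_m$ almost surely. There are countably many pairs $(m,w)$, so we may take the supremum over $w$ and let $m\to\infty$.

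*Part 2.* Suppose first that the nodes relay observations. At time $k$ they all know the history up to $k-T$. They can therefore select the same minimizer $(g_s)$ for $V_k$, and node $s$ outputs $g_s(v_{[s]})$. Then $\|\varepsilon_k\|_\alpha\le V_k$.

The block argument above shows that a merging word of length $n_1$ occurs infinitely often, almost surely. So for each $m$ the history eventually lies in $\mathcal W_m$, and (12) gives $\limsup_kV_k\le R_\alpha(f)$.

To relay only posteriors, replace $y^j(t)$ by the least symbol whose update takes $e^j_{t-1}$ to $e^j_t$. The two corresponding rows of $H^j$ are positive multiples of each other on the support of $Qe^j_{t-1}$. That support contains the support of the predicted joint posterior. By induction, the modified history is possible and has the same joint and local posteriors as the true one. Each node computes its visible part of this history from the relayed posteriors and applies the rule above. Neither $\theta_k^*$ nor $V_k$ changes. Part 1 gives equality.

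*Part 3.* Take $n_1=n_0$. This is allowed because parts 1 and 2 characterize $R_\alpha(f)$ independently of $n_1$. Now all words are possible, and $\mathcal W_m$ consists of all words of length at least $mn_0$.

By (11), deleting all but the last $mn_0$ letters of $w$ changes the difference in the definition of $\omega_j$ by at most $2K_0\chi^m$. Hence the limit exists. Moving the last letter of $w$ into both $v$ and $v'$ proves monotonicity in $t$.

For a single node, the best output is the midpoint of the range of $\varphi$ given $v_{[s]}$. The value is half the largest length of such a range. Here $\varphi$ is a sum over sensors, and their words can be chosen separately. Therefore

$$
\max_{|w|=i}V(w)=\frac1{2r}\sum_j\ \max_{\substack{|w|=i+T-\tau_{sj}\\|v|=|v'|=\tau_{sj}}}\langle f,B^j_{wv}\pi-B^j_{wv'}\pi\rangle .
$$

Letting $i\to\infty$ proves (6). ∎

## Appendix B. Proof of Theorem 2

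*Part 1.* The case $\eta=0$ is trivial. Otherwise put $\xi_{j,t}=\eta^{-1}\langle f,Q^t\nu^j_{k-t}\rangle$ for $t<T$. By (4), $\xi\in[-1,1]^{rT}$. By (3),

$$
\langle f,\theta_k^*\rangle=a_k+\eta\langle c,\xi\rangle,
$$

where $a_k$ involves only $\pi_0$ and innovations of age at least $T$. When posteriors are relayed, node $s$ knows $a_k$ and $\xi_{[s]}$.

Let $(g_s)$ attain $C_\alpha$. Let $\mathbb E_\xi$ denote expectation over independent signs $\sigma_{j,t}$ with means $\xi_{j,t}$. Node $s$ outputs $a_k+\eta\,\mathbb E_\xi g_s(\sigma_{[s]})$, which it can compute from $\xi_{[s]}$. By convexity of the norm,

$$
\|\varepsilon_k\|_\alpha=\eta\,\Big\|\mathbb E_\xi\big(g_s(\sigma_{[s]})-\langle c,\sigma\rangle\big)_s\Big\|_\alpha\le\eta\,C_\alpha .
$$

*Part 2.* In $\mathfrak B_\eta$, the local log-odds $z=\log(e(1)/e(2))$ evolve as $z\mapsto\psi(z)\pm\ell$. The sign is given by the observation, and

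$$
\psi(z)=\log\frac{(1-\eta^2)e^z+\eta^2}{\eta^2e^z+1-\eta^2}.
$$

The function $\psi$ is odd and increasing, and $|\psi(z)|\le\min\{|z|,\log\eta^{-2}\}$. Also $\psi(z)-z=O(\eta^2)$ uniformly for $|z|\le\log3$, and $\ell=4\eta+O(\eta^3)$.

Start from $\pi$, where $z=0$. For each sensor, choose the minus sign when $z\ge0$ and the plus sign otherwise. This gives arbitrarily long words $w$ after which all log-odds $z_j$ lie in $[-\ell,\ell]$. After a continuation with sign array $\sigma$, sensor $j$ has log-odds $z_j+\ell\sum_t\sigma_{j,t}+O(\eta^2)$. Since $e(1)=\frac12+\frac z4+O(|z|^3)$, the target equals

$$
\text{const}+\eta\langle c,\sigma\rangle+O(\eta^2),
$$

uniformly in $w$ and $\sigma$. Lemma 2 gives $V(w)\ge\eta C_\alpha-O(\eta^2)$. The model satisfies Assumption 2 with $n_1=1$, so Theorem 1 proves the claim.

*Part 3.* Let $(Z,h_s)$ solve (7). For $\xi\in[-1,1]^{rT}$,

$$
\sum_s\alpha_s\langle c-h_s,\xi\rangle^2\le\xi^\top Z\xi\le\operatorname{tr}Z .
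$$

So the outputs $a_k+\eta\langle h_s,\xi\rangle$ achieve $\eta\Theta_\alpha$, and $C_\alpha\le\Theta_\alpha$.

For the lower bound we use Gaussian rounding as in [10, 11], together with a regression step that handles nonlinear rules. Let $\mathcal E$ be the set of positive semidefinite $rT\times rT$ matrices with unit diagonal. For symmetric $P$, semidefinite duality gives

$$
\min\{\operatorname{tr}Z:Z\text{ diagonal},\ Z\succeq P\}=\max_{\Sigma\in\mathcal E}\operatorname{tr}(\Sigma P).
$$

With $P$ as in (7), the objective is convex in $(h_s)$ and linear in $\Sigma$, and $\mathcal E$ is compact and convex. The minimax theorem therefore provides $\Sigma\in\mathcal E$ with

$$
\Theta_\alpha^2=\sum_s\alpha_s\gamma_s,\qquad\gamma_s=\min_{h_s}\,(c-h_s)^\top\Sigma\,(c-h_s).
$$

Let $G$ be a centered Gaussian vector with covariance $\Sigma$, and let $\sigma_i=\operatorname{sign}G_i$. Let $\zeta_s=\langle c-h_s,G\rangle$ for a minimizer $h_s$ in $\gamma_s$. This regression residual is uncorrelated with $G_{[s]}$, hence independent of it, and

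$$
\mathbb E\zeta_s^2=\mathbb E[\zeta_s\langle c,G\rangle]=\gamma_s .
$$

Each $G_i$ has variance one, so regressing $\zeta_s$ on $G_i$ gives $\mathbb E[\zeta_s\sigma_i]=\sqrt{2/\pi}\,\mathbb E[\zeta_sG_i]$. For any function $g_s$, independence gives $\mathbb E[\zeta_sg_s(\sigma_{[s]})]=0$. Hence

$$
\mathbb E\big[\zeta_s\big(\langle c,\sigma\rangle-g_s(\sigma_{[s]})\big)\big]=\sqrt{2/\pi}\,\gamma_s .
$$

By the Cauchy–Schwarz inequality, $\mathbb E(\langle c,\sigma\rangle-g_s(\sigma_{[s]}))^2\ge\frac2\pi\gamma_s$. Multiply by $\alpha_s$ and sum over $s$. The maximum over $\sigma$ is at least the mean, so $C_\alpha^2\ge\frac2\pi\Theta_\alpha^2$.

*Part 4.* For nonempty $\mathcal S\subseteq\mathcal N$, exactly $\sum_j\min_{s\in\mathcal S}\tau_{sj}$ entries are seen by no node of $\mathcal S$. Set them all to $+1$ or all to $-1$, keeping the other entries fixed. The nodes of $\mathcal S$ give the same outputs in both cases. Averaging the two squared errors yields

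$$
C_\alpha\ge\Big(\sum_{s\in\mathcal S}\alpha_s\Big)^{1/2}\ \frac1r\sum_j\min_{s\in\mathcal S}\tau_{sj}.\tag{13}
$$

Taking $\mathcal S=\{s\}$ gives $C_{\{s\}}\ge\frac1r\sum_j\tau_{sj}$. Replacing the unseen entries by zero attains this value. ∎

## Appendix C. Proof of Proposition 1

The eigenvalues of $-\Lambda$ lie in $[1,1+3d_{\max}]$. Hence $\|I+\rho\Lambda\|_2<1$, and the state of (8) is bounded. Its static gain is $S=-\Lambda^{-1}(I+A)$.

If $S=J$, then $I+A=(I+D)J$ has constant rows. Its diagonal entries are 1, so $A=\mathbf 1\mathbf 1^\top-I$, which is excluded. Thus $S\ne J$. The vectors in $\{1/4,3/4\}^r$ span $\mathbb R^r$, so one of them, $u$, satisfies $c_0:=\frac12\|(S-J)u\|_2>0$.

Let $z_j^*=\pm\log3$ be the log-odds of $u_j$, and use the notation of Appendix B. For small $\eta$ we have $|\psi(z)-z|\le\ell/2$ on $|z|\le\log3$. Steer sensor $j$ with the minus sign when $z\ge z_j^*$ and the plus sign otherwise. If $z\ge z_j^*$, the next value lies in $[z_j^*-3\ell/2,\ z-\ell/2]$, and the other case is symmetric. For fixed $\eta$, the log-odds are bounded from time 1 onward. So after a bounded number of steering steps, $|z-z_j^*|\le3\ell/2$, and this persists while steering continues.

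During that time $e_k=u+O(\eta)$, and

$$
\hat\theta_k-Su=(I+\rho\Lambda)(\hat\theta_{k-1}-Su)+\rho(I+A)(e_k-u).
$$

After a further bounded number of steps, $\varepsilon_k=(S-J)u+O(\eta)$, which has norm at least $c_0$ for small $\eta$. The steering word is determined by the past and has bounded length. Its conditional probability is therefore bounded below, and Lévy's lemma completes the proof. ∎

## Appendix D. Proof of Theorem 3

Define $P_0=1$, $P_1(x)=x$ and $P_{t+1}=(1+\beta)xP_t-\beta P_{t-1}$. Then $P_t(1)=1$. Induction in (9) gives

$$
\hat\theta_k=Q^k\pi_0+\sum_{t\ge0}P_{t+1}(\mathsf W)Q^t\nu_{k-t},\qquad\phi_k=Q^k\pi_0+\sum_{t\ge0}P_t(\mathsf W)Q^t\nu_{k-t},
$$

where $\mathsf W$ acts on the node index and $Q$ on the state index. By (3) and (4),

$$
\|\varepsilon_k\|_2\le\eta\sqrt r\sum_{t\ge1}\|P_t(\mathsf W)-J\|_2 .
$$

If $\kappa=1$, then $\mathsf W=J$, $\beta=0$, and the sum is zero. Otherwise put $\gamma=\sqrt\beta$. On $\mathbf 1^\perp$, the eigenvalues of $\mathsf W$ have modulus at most $\frac{1-\kappa}{1+\kappa}=\frac{2\gamma}{1+\beta}$. For $x=\frac{2\gamma}{1+\beta}\cos\vartheta$, the recursion has the solution

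$$
P_t(x)=\gamma^t\Big(\cos t\vartheta+\frac{1-\beta}{1+\beta}\cos\vartheta\,\frac{\sin t\vartheta}{\sin\vartheta}\Big).
$$

Use $|\sin t\vartheta|\le t|\sin\vartheta|$ and $\frac{1-\beta}{1+\beta}=\frac{2\sqrt\kappa}{1+\kappa}$. The sum is then at most

$$
\frac\gamma{1-\gamma}+\frac{2\sqrt\kappa}{1+\kappa}\cdot\frac\gamma{(1-\gamma)^2}
=\frac{1-\sqrt\kappa}{2\sqrt\kappa}+\frac{1-\kappa}{2\sqrt\kappa(1+\kappa)}
=\frac1{\sqrt\kappa(1+\kappa)}-\frac12 .
$$

On a path, $\kappa=\tan^2(\pi/2r)$, so the bound is $(2/\pi+o(1))\,\eta r^{3/2}$. Taking the last $\lceil r/5\rceil$ nodes as $\mathcal S$ in (13) gives $C_{\mathbf 1}\ge\big(\frac8{25\sqrt5}+o(1)\big)r^{3/2}$. The ratio of the two leading constants is $25\sqrt5/(4\pi)<4.5$. ∎

## Appendix E. Proof of Theorem 4

The lower bound follows from Theorem 1, applied to a sequence of vectors $f$ approaching the supremum in $\bar R_s$.

*The error of (10).* Let $q$ be the operator $(qz)_k=Qz_{k-1}$. We claim that the unique solution of the first two recursions is

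$$
b^s=\sum_iq^{d_{\mathcal T}(s,i)}\tilde e^i,\qquad U^s=\sum_{i\ne s}q^{t_{si}}\tilde e^i .
$$

The first recursion is clearly satisfied. For the second, let $i$ be at tree distance $d\ge1$ from $s$. One tree neighbor of $s$ is at distance $d-1$ from $i$, and the others are at distance $d+1$. So the coefficient of $\tilde e^i$ on the right is

$$
q^{d-1}+(n_s-1)q^{d+1}-(n_s-1)q^{d+1}=q^{d-1}.
$$

The coefficient of $\tilde e^s$ is $n_sq-(n_s-1)q-q=0$. This proves the claim. With (3) it gives

$$
\theta_k^*-\hat\theta_k^s=\frac1r\sum_{j:\,\tau_{sj}\ge1}\ \sum_{i=0}^{t_{sj}-1}Q^i\nu^j_{k-i}.\tag{14}
$$

*A block estimate.* Fix $f\in\{0,1\}^N$ and put $f_p=(Q^\top)^pf\in[0,1]^N$. Summing $M^j(v)$ over all words $v$ of length $t$ in the alphabet of sensor $j$ gives $Q^t$. Hence, for a probability vector $e$, the vector $Q^te$ is a convex combination of the vectors $B^j_ve$. For fixed $p$ and $t$, the definition of $\omega_j$ and (11) therefore give, as $k\to\infty$,

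$$
\Big\langle f,\sum_{i=p}^{p+t-1}Q^i\nu^j_{k-i}\Big\rangle=\big\langle f_p,\ e^j_{k-p}-Q^te^j_{k-p-t}\big\rangle\le\omega_j(t,f_p)+o(1).\tag{15}
$$

If $\mathcal G$ is a tree, then $t_{sj}=\tau_{sj}$. Equations (14), (15) and (6) then give $\limsup_k\langle f,\theta^*_k-\hat\theta_k^s\rangle\le2\bar R_s$.

*General graphs.* Put $m=\max\{\lceil d(s,o)/2\rceil-1,0\}$. The tree preserves distances to $o$, and $d(s,o)\le d(s,j)+d(j,o)$. Hence

$$
t_{sj}\le2m+2+\tau_{oj},\qquad m\le\max\{\tau_{sj},\tau_{oj}\}.
$$

Split the inner sum of (14) into blocks starting at $0,\ m,\ 2m,\ 2m+1,\ 2m+2$. Their lengths are at most $m,\ m,\ 1,\ 1,\ \tau_{oj}$, and some may be empty. The starting points do not depend on $j$.

For each $j$ in (14), monotonicity and nonnegativity of $\omega_j$ give

$$
\omega_j(m,\cdot)\le\omega_j(\tau_{sj},\cdot)+\omega_j(\tau_{oj},\cdot),\qquad\omega_j(1,\cdot)\le\omega_j(\tau_{sj},\cdot).
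$$

Apply (15) to each block, sum over $j$, and use (6). In the limit, the first two blocks contribute at most $2(\bar R_s+\bar R_o)$ each. The next two contribute at most $2\bar R_s$ each, and the last at most $2\bar R_o$. Since $\bar R_o\le\bar R_s$,

$$
\limsup_{k\to\infty}\langle f,\theta_k^*-\hat\theta_k^s\rangle\le8\bar R_s+6\bar R_o\le14\bar R_s .
$$

The entries of (14) sum to zero. Maximizing over the finitely many $f\in\{0,1\}^N$ therefore gives both total variation bounds. ∎
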